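\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\cin}{c_\mathrm{in}}
\newcommand{\cout}{c_\mathrm{out}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stmt}[2]{\par\smallskip\noindent\textbf{#1.} \emph{#2}\par\smallskip}
\newcommand{\prf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Subexponential detection of modules at the threshold,\\
and the cost of the hard phase in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the computational cost of the hard phase of community detection in sparse networks. For planted partitions and colorings with $q\ge5$ groups, at relative distance $\epsilon$ below the Kesten--Stigum threshold, we detect the groups in time $\exp[O(\epsilon^3N)]$, with an overlap bounded below independently of $\epsilon$. The bound holds down to $\epsilon=N^{-\delta}$ for some $\delta>0$. At the threshold itself, detection therefore takes time $\exp[O(N^{1-3\delta})]$. The result is rigorous, needs no large-degree assumption, and extends to block models whose leading nontrivial eigenvector is sufficiently skewed.
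\end{abstract}

\maketitle

A sparse network can contain enough information to reveal its communities while every fast algorithm we know fails to find them. It is then natural to ask how much computation is needed, and how this amount grows as the communities become weaker.

The standard picture is due to Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ}. For $N$ nodes in $q$ equal groups with average degree $c$, their cavity analysis predicts that detection is easy when
\begin{equation}
|\cin-\cout|>q\sqrt c\,, \label{KS}
\end{equation}
the Kesten--Stigum condition. Whenever~\eqref{KS} fails, it predicts that detection is impossible or comparable to the hardest optimization problems. Polynomial algorithms under~\eqref{KS} are now known~\cite{Mas,MNS2,AS}. When~\eqref{KS} fails, detection is impossible for $q=2$~\cite{MNS1}, for $q=3$, and for assortative $q=4$~\cite{MSS,OAI}. For larger $q$ there are detectable regions below the threshold~\cite{AS,BMNN,CKPZ}, with evidence of hardness from low-degree polynomials~\cite{HS}. The algorithms of~\cite{AS,BMNN,CKPZ} for these regions search or sample among all $q^N$ assignments.

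In this Letter we show that the hard phase begins far more gently. Let $q\ge5$, and let $(\cin-\cout)^2/(q^2c)$ lie in $[1-\epsilon,1]$. We detect the groups in time
\begin{equation}
\exp(C\epsilon^3N)\,,\qquad N^{-\delta}\le\epsilon\le\epsilon_0\,, \label{time}
\end{equation}
for positive constants $C,\delta,\epsilon_0$. The exponent $N\log q$ of exhaustive search is thus replaced by one that vanishes cubically at the threshold. When~\eqref{KS} is an equality, the time is $\exp(CN^{1-3\delta})$. We know of no earlier bound of either kind for sparse networks.

Our starting point is the known fact that a quadratic term destabilizes the paramagnetic fixed point at a first-order transition. Sly proved this on regular trees for $q\ge5$~\cite{Sly}, and the skewness criterion used below appears in~\cite{LKZ,CLM,RSZ}. Revealed labels can push Belief Propagation out of this fixed point~\cite{ZMZ}, and the quadratic term suggests that about $\epsilon^2N$ of them are needed. One could try to guess them.

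We go further in two ways. First, we guess a random field on long paths instead of individual labels, which saves a factor $\epsilon$ in the exponent. This is in the spirit of subspace enumeration~\cite{ABS}, and uses the self-avoiding path counts of~\cite{Mas,MNS2,HS}. Second, we make the cavity equations accurate for polynomially many iterations, far beyond the depth at which the network is a tree. We do so by deleting blocks of nodes recursively, a device related to Weitz's recursion~\cite{Weitz} and to color coding~\cite{AYZ}. We also hold out edges, as in~\cite{AS15,HS}.

\paragraph*{Stochastic block models.}
The nodes receive independent labels $t_i\in\{1,\dots,q\}$ with probabilities $n_a>0$. Each pair is then joined independently with probability $c_{t_it_j}/N$. We write $c_{ab}=cK_{ab}$ with $K$ symmetric and $\sum_bK_{ab}n_b=1$, so that every group has average degree $c$. We keep $n$ and $K$ fixed and vary $c$.

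For a function $g$ of the label, put $\av g=\sum_an_ag(a)$, $\|g\|^2=\av{g^2}$ and $(Pg)(a)=\sum_bK_{ab}n_bg(b)$. The operator $P$ is self-adjoint. Let $\lambda$ be an eigenvalue of largest modulus on functions of mean zero, and assume $0<|\lambda|<1$. The threshold is $c\lambda^2=1$.

We call the model \emph{skewed} if there is a function $f$ with $Pf=\lambda f$, $\av f=0$ and $\av{f^2}=1$ such that:

(i) $\kappa=\av{f^3}$ satisfies $\chi:=\kappa^2/2-1>0$;

(ii) $1$ and $f$ lie in a linear space $\mathcal A$, closed under products and under $P$, in which all eigenvalues of $P$ on $\{1,f\}^\perp$ have modulus less than $|\lambda|$.

Condition (ii) is automatic if $\lambda$ is the only eigenvalue of its modulus, counted with multiplicity. For planted partitions and colorings, $\lambda=(\cin-\cout)/(qc)$. There we take $f$ to be the standardized indicator of one group and $\mathcal A=\mathrm{span}(1,f)$. Then $\kappa^2=(q-2)^2/(q-1)$, so these models are skewed for all $q\ge5$. A model with two groups is skewed when $n_1n_2<1/6$.

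From now on the model is skewed, $N^{-\delta}\le\epsilon\le\epsilon_0$, and $1-\epsilon\le c\lambda^2\le1$. Constants $C$ and $O(\cdot)$ depend only on $n$ and $K$. We will choose a large constant $D$, a small constant $\beta_*$, and finally small $\epsilon_0$ and $\delta$. The constants $C$ in the four lemmas do not depend on these choices. We write w.h.p.\ for probability $1-o(1)$, and set $\zeta=N^{-1/40}$. The $k$th \emph{profile} of a vector $y$ is the function that sends $a$ to the average of $y_i^k$ over the nodes of label $a$ on which $y$ is defined.

It suffices to analyze the multigraph with Poisson$(c_{t_it_j}/N)$ edges on each pair and Poisson$(c_{t_it_i}/2N)$ loops at each node. Given the labels, it is simple with probability at least $1/C$. Conditioned on being simple, it has independent edges of probability $p/(1+p)$, where $p=c_{t_it_j}/N$. This law is within total variation $O(N^{-1/2})$ of the block model. Hence events of probability $o(1)$ transfer to the block model.

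We split the edges at random. Put
\[
\gamma=1-4\epsilon,\qquad c_1=\gamma/\lambda^2,\qquad c_2=\epsilon/\lambda^2 .
\]
An edge goes to $G_1$ with probability $c_1/c$, becomes a randomly oriented arc of $G_2$ with probability $2c_2/c$, goes to $G_3$ with probability $c_2/c$, and is otherwise discarded. Given the labels, the three graphs are independent. Each ordered pair $(i,j)$ carries Poisson$(c_2K_{t_it_j}/N)$ arcs, independently of the others.

\paragraph*{Random fields.}
We first produce a short list of vectors, one of which has squared correlation much larger than $\epsilon$ with the labels. Let $\ell=\lfloor1/(D\epsilon)\rfloor$, and let $Y_{ij}$ be the number of $G_1$-edges between $i$ and $j$, minus $c_1/N$. Define the symmetric matrix
\[
M_{ij}=\sum_{p}\lambda^{|p|}\prod_{e\in p}Y_e\,,
\]
where $p$ runs over the self-avoiding paths from $i$ to $j$ in the complete graph with $1\le|p|\le\ell$ edges. It can be computed in time $N^{O(\ell)}$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$.

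Consider a product of $r\le8$ entries of $M$ that link all their indices together. Multiply it by fixed functions of the labels and fixed monomials in $\xi$ at these indices. Let $X$ be the sum of this product over all indices, divided by $N$. Expanding $X$ gives a sum over $r$-tuples of paths. The \emph{shape} of a tuple is its class under renaming of nodes.

\stmt{Lemma 1}{Shapes whose union contains a cycle contribute $O(\ell^C/N)$ to $\E X$. There are $O(\ell^{2r-1})$ tree shapes, each contributing $O(1)$. Moreover, $\mathrm{Var}\,X=O(\ell^C/N)$.}

\prf Given the labels, $\E Y_{ij}=(c_1/N)(K_{t_it_j}-1)$, and $\E Y_{ij}^m=(c_1/N)(K_{t_it_j}+O(1/N))$ for $2\le m\le16$.

Take at most 16 paths whose union is connected and has $k$ independent cycles. Cut the union at the ends of the paths and at all nodes of degree at least three. This leaves $O(k+1)$ segments, and along each of them every edge is used the same number $m$ of times. Average over the interior labels of a segment of length $j$. If $m=1$, we get the kernel of $(P-\av{\cdot})^j$, whose entries are $O(|\lambda|^j)$. If $m\ge2$, we get the bounded kernel of $P^j$, up to $O(j/N)$. Apart from powers of $N$, the segment therefore has weight at most $C(c_1|\lambda|^{\max(m,2)})^j\le C$.

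The union has $1-k$ more nodes than edges. So the absolute expectations of all tuples of this shape sum to at most $C^{k+1}N^{1-k}$. A shape is determined by the multigraph of its segments, their lengths, and the ends and segments of each path. Since $k\le16\ell$, there are at most $(C\ell)^{C(k+1)}$ shapes. Summing over $k\ge1$ proves the first claim when $\delta$ is small.

Order the $r$ paths so that each one after the first starts at an index already met. In a tree, a new path runs inside the earlier union and then leaves it for good, if at all. It is fixed by its length and its last node in that union, which gives $O(\ell^2)$ choices. The first path has $\ell$ choices. This proves the second claim.

Tuples with no common node are independent. For intersecting pairs of tuples, the bounds above show that the joint expectations sum to $O(N\ell^C)$ in absolute value. So do the products of expectations, because by symmetry the tuples through a given node have total weight $O(\ell^C)$. Dividing by $N^2$ bounds the variance. \done

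\stmt{Lemma 2}{There are $\mu,\nu\in\mathcal A$ with $\av\mu=0$ and
\[
\|\mu\|+\|\nu\|\le C/\ell,\qquad \av{f\mu}=\av\nu\ge1/(C\ell),
\]
for which the following holds. From $G_1$ one can generate $\lceil Ne^{CN/\ell^3}\rceil$ vectors, one of which is w.h.p.\ \emph{good}. Here $z$ is good if its entries are multiples of $\zeta$ in $[-1/\zeta,1/\zeta]$, its first two profiles are $\mu+O(\zeta)$ and $\nu+O(\zeta)$, and its fourth profile is $O(1)$.}

\prf Write $\mathbf f=(f(t_i))_i$ and $h=\ell^{-3}M\mathbf f$. We first study the vector
\[
z^*=\ell^{-1}M(\xi+h)=\ell^{-1}M\xi+\ell^{-4}M^2\mathbf f ,
\]
which the algorithm cannot compute. By Lemma 1 and Chebyshev's inequality, its first two profiles are w.h.p.\ within $O(\zeta)$ of deterministic functions $\mu^*,\nu^*$. These are the sums over tree shapes, with the $O(\ell^2/N)$ correction to each shape dropped. A tree is evaluated from $1$ and $f$ by taking products and applying $P$ or $P-\av\cdot$. Hence $\mu^*,\nu^*\in\mathcal A$. Also $\av{\mu^*}=0$, since its trees carry a single factor $f$.

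In $N^{-1}|M\mathbf f|^2$, a tree shape consists of two paths that share $j_0$ edges and then continue for $j_1$ and $j_2$ edges. Its weight is $\gamma^{j_0+j_1+j_2}$, which is of order one because $\epsilon\ell\le1$. So w.h.p.\ $N^{-1}|M\mathbf f|^2=\Theta(\ell^3)$. This gives
\[
\av{f\mu^*}=\Theta(1/\ell),\qquad |h|^2\le CN/\ell^3 ,
\]
and Lemma 1 with $r=2$ gives $\|\mu^*\|=O(1/\ell)$.

In the moments of $(M\xi)_i$, the Gaussian average pairs the ends of the paths, and in a tree two paths with the same ends coincide. The second moment is thus $\sum_{j\le\ell}\gamma^j+o(1)=\Theta(\ell)$, and the fourth is $O(\ell^3)$. By Lemma 1 with $r=4$ and $r=8$, the second and fourth moments of $(M^2\mathbf f)_i$ are $O(\ell^7)$ and $O(\ell^{15})$. Hence $\av{\nu^*}$ and $\|\nu^*\|$ are $\Theta(1/\ell)$, and w.h.p.\ the fourth profile of $z^*$ is $O(1)$.

Put $\vartheta=\av{f\mu^*}/\av{\nu^*}=\Theta(1)$, $\mu=\vartheta\mu^*$ and $\nu=\vartheta^2\nu^*$. All three are computable by summing over tree shapes. Obtain $z(\xi)$ from $\vartheta\ell^{-1}M\xi$ by setting entries of modulus above $1/\zeta$ to zero, and rounding the others towards zero to multiples of $\zeta$. When the fourth profile is bounded, this changes the first two by $O(\zeta)$.

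So w.h.p.\ over the labels and $G_1$, the vector $z(\xi+h)$ is good with probability at least $1/2$ over $\xi$. The density of $\xi+h$ relative to $\xi$ has second moment $e^{|h|^2}$. By the Cauchy--Schwarz inequality, $z(\xi)$ is good with probability at least $e^{-|h|^2}/4$. The list consists of independent draws of $z(\xi)$. \done

\paragraph*{Message passing.}
We amplify a good vector with a quadratic version of Belief Propagation. A node that receives real inputs $x_1,x_2,\dots$ computes
\begin{equation}
W=\sum_kx_k+\kappa\sum_{k<l}x_kx_l\,. \label{update}
\end{equation}
Suppose the inputs form a Poisson process whose intensity $\Lambda$ has moments $b=\int x\,d\Lambda$ and $S=\int x^2d\Lambda$. The Poisson moment formula gives
\begin{align}
A&:=\E W=b+\kappa b^2/2\,,\nonumber\\
B&:=\E W^2=A^2+(1+\kappa b)^2S+\kappa^2S^2/2\,. \label{AB}
\end{align}
It also shows that $\E W^4$ equals $\int x^4d\Lambda$ plus a polynomial in the first four moments of $\Lambda$ with no constant or linear term.

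We regard $b,S,A,B$ as functions of the label of the node. Subtracting the mean $\av A$ from $W$ replaces $A,B$ by
\[
\tilde A=A-\av A,\qquad \tilde B=B-2A\av A+\av A^2 .
\]
A node will receive $\lambda\theta$ times the centered value of each $G_1$-neighbor, for a suitable scale $\theta$, and $\lambda z_j$ for each arc from it to a node $j$. If these inputs were independent, their moments at step $s$ would follow
\begin{align}
b_{s+1}&=c_1\lambda\theta_sP\tilde A_s+b_0\,, & b_0&=c_2\lambda P\mu\,,\nonumber\\
S_{s+1}&=\gamma\theta_s^2P\tilde B_s+S_0\,, & S_0&=\epsilon P\nu\,. \label{DE}
\end{align}
For now~\eqref{DE} is just a deterministic recursion. We take $\theta_s=\av{fA_s}/\av{\tilde B_s}$. Then $b_s,S_s\in\mathcal A$, $\av{b_s}=0$, and $\av{fb_s}=\av{S_s}=:\beta_s$, where
\[
\beta_{s+1}=\gamma\theta_s\av{fA_s}+\alpha,\qquad \alpha=\beta_0=\epsilon\av\nu .
\]
By Lemma 2, $D\epsilon^2/C\le\alpha\le C\epsilon$. We fix $D\ge1$ so that $\alpha\ge\max(1,64/\chi)\,\epsilon^2$, and take $\epsilon_0$ so small that $\alpha\le\beta_*^2$. Write $r_s=\|b_s-\beta_sf\|+\|S_s-\beta_s\|$.

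\stmt{Lemma 3}{There is a first step $T\le4/\alpha$ with $\beta_T\ge\beta_*$, and $\beta_T\le2\beta_*$. For $s<T$ we have $\beta_s\ge\alpha$, $r_s\le C(\beta_s^2+\alpha)$ and $\theta_s=1+O(\beta_s)$. Finally, $\sum_{s<T}\beta_s\le C\log(1/\alpha)$.}

\prf We show by induction that $\beta_s$ increases and $r_s\le C_1(\beta_s^2+\alpha)$. We take $\beta_*$ small in terms of $C_1$, drop the index $s$, and use a prime for the next step. Since $\av{bS}=\av{b(S-\beta)}$, equation~\eqref{AB} gives
\begin{align*}
\av{fA}&=\beta+\tfrac12\kappa^2\beta^2+O(\beta r+r^2),\\
\av{\tilde B}&=\beta+(1+\tfrac12\kappa^2)\beta^2+O(\beta^3+\beta r+r^2).
\end{align*}
The hypothesis implies $r\le2C_1\beta$. So, with constants depending on $C_1$, we have $\theta=1+O(\beta)$ and
\[
\theta\av{fA}=\beta+\chi\beta^2+O(\beta^3+\beta\alpha).
\]
It follows that $\beta'\le2\beta_*$ and $\beta'-\beta\ge\chi\beta^2/2+\alpha/2-4\epsilon\beta$. Using $4\epsilon\beta\le\chi\beta^2/4+16\epsilon^2/\chi$ and the choice of $D$, we get
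\begin{equation}
\beta'-\beta\ge(\alpha+\chi\beta^2)/4\,. \label{growth}
\end{equation}

By (ii), $c_1\lambda P$ has norm at most some fixed $\rho<1$ on $\mathcal A\cap\{1,f\}^\perp$. The same holds for $\gamma P$ on functions of mean zero. Therefore
\begin{align*}
r'&\le\rho\max(\theta,\theta^2)\,[r+C(\beta+r)^2]+C\alpha\\
&\le\tfrac12(1+\rho)\,r+C_2(\beta^2+\alpha),
\end{align*}
with $C_2$ independent of $C_1$. As $r_0=O(\alpha)$, a large enough $C_1\ge2C_2/(1-\rho)$ closes the induction.

By~\eqref{growth}, $T\le4/\alpha$, and each step multiplies $\alpha+\chi\beta^2$ by at least $1+\chi\beta/2$. This quantity stays in $[\alpha,1]$, which bounds $\sum_s\beta_s$. \done

\paragraph*{Cavity iteration on the network.}
The number of steps $T$ may be a power of $N$, so we cannot appeal to a local tree approximation. Instead we enforce the independence that~\eqref{DE} assumes.

Divide the nodes into $\lceil N^{1/4}\rceil$ fixed blocks of nearly equal size. For each set $J$ of at most $T$ blocks we define a vector $y^J$ on the nodes outside $J$, and write $\hat y^J$ for $y^J$ minus its average. If $|J|=T$, set $y^J=0$. Now let $|J|=T-s-1$, let $i$ lie in a block outside $J$, and let $J'$ be $J$ together with that block. The inputs of $i$ are:

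(a) $\lambda\hat y^{J'}_j$, for each $G_1$-edge $ij$ with $j$ outside $J'$;

(b) $\lambda z_j$, for each arc $i\to j$ of $G_2$.

\noindent Compute $W$ from~\eqref{update}. Set $y^J_i=\theta_sW$ if $|\theta_sW|\le1/\zeta$, and $y_i^J=0$ otherwise. The output is $\hat y=\hat y^{\varnothing}$, and computing it takes time $N^{O(T)}$.

\stmt{Lemma 4}{Let $z$ be a good vector, chosen in any way that is independent of $G_2$ given the labels and $G_1$. Then w.h.p.\ $\hat y$ has first profile $mf+O(\beta_*^2)$ and mean square $m+o(1)$, where $m=(\beta_T-\alpha)/\gamma\in[\beta_*/2,3\beta_*]$.}

\prf Condition on the labels. W.h.p.\ every block has label frequencies $n_a+O(\zeta)$. Since $T\le4N^{2\delta}$, the deleted blocks always hold a fraction $O(\zeta)$ of the nodes.

We first remove the dependence of $z$ on $G_1$. Given $G_1$ and $z$, the inputs (b) of different nodes are independent Poisson processes. Their laws depend on $z$ only through the histogram of the pairs $(t_j,z_j)$. Good vectors have at most $(N+1)^{3q/\zeta^2}=\exp[O(N^{1/20}\log N)]$ histograms. By a union bound, it suffices to fix one histogram, draw the inputs (b) from it independently of $G_1$, and show that the failure probability is at most $\exp(-N^{1/2}/C)$.

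With this convention, $y^{J'}$ depends only on the $G_1$-edges between nodes outside $J'$ and on the inputs (b) of those nodes. Given $y^{J'}$, the nodes of the block $J'\setminus J$ therefore receive \emph{independent} Poisson inputs. Their intensity $\Lambda^{J'}_a$ depends only on the label $a$. Part (a) of it puts mass $c_1K_{at_j}/N$ at $\lambda\hat y_j^{J'}$, for each $j$ outside $J'$.

Let $e_s$ be the largest distance, over $|J'|=T-s$, between the first two moments of $\Lambda^{J'}$ and $(b_s,S_s)$, in the norm $(\|b\|^2+\|S\|^2)^{1/2}$. Let $F_s$ be the largest value of $\av{\int x^4d\Lambda^{J'}}$. We prove by induction that $e_s\le\zeta^{1/2}$ and $F_s\le F_*$, for a small constant $F_*$. For small $\delta$ we have $\zeta^{1/2}\le\alpha\le\beta_s$. Since $z$ is good, $e_0=O(\zeta)$ and $F_0=O(\epsilon)$.

Assume both bounds at step $s$. The third moment is bounded by the sum of the second and fourth, so the remark after~\eqref{AB} gives
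\[
\av{\E W^4}\le F_*+C(F_*+\beta_*)^2 .
\]
The cutoff at $1/\zeta$ thus changes the first two moments of $\theta_sW$ by $O(\zeta)$. Apply Hoeffding's inequality to the nodes of one label in one block. The averages of $y_i^J$, $(y_i^J)^2$ and $(y_i^J)^4$ are within $\zeta$ of their conditional means, except with probability
\[
6\exp(-N^{3/4}\zeta^{10}/C)=6\exp(-N^{1/2}/C).
\]
There are only $N^{O(T)}$ such events in the whole recursion, so we may assume that none fails.

Centering changes the fourth moment of $y^J$ by $O(\beta_*)$. As $c_1\lambda^4\le\lambda^2$, we find
\[
F_{s+1}\le\lambda^2F_*+CF_*^2+C(\beta_*+\epsilon+\zeta).
\]
This is at most $F_*$ if we choose $F_*$, then $\beta_*$, then $\epsilon_0$ small.

Up to $O(\zeta)$, the first two moments at step $s+1$ arise from those at step $s$ by four operations. The first is the map $(b,S)\mapsto(\theta_sA,\theta_s^2B)$. Its derivative is the identity plus $O(\beta_s)$, since $b$ and $S$ are $O(\beta_s)$. The second is an average over blocks, which does not increase the largest error. The third is centering, whose derivative is an orthogonal projection plus $O(\beta_s)$. The last applies $c_1\lambda P$ to a function of mean zero and $\gamma P$ to the second moment, and adds $(b_0,S_0)$. Both of these operators have norm at most one. Hence
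\[
e_{s+1}\le(1+C\beta_s)\,e_s+C\zeta .
\]
By Lemma 3, $e_{s+1}\le C(T+1)\alpha^{-C}\zeta$. Since $\alpha\ge N^{-2\delta}$, this is at most $\zeta^{1/2}$ for small $\delta$, which closes the induction.

At the last step, the first three operations show that the first two profiles of $\hat y$ are $\theta\tilde A+o(1)$ and $\theta^2\tilde B+o(1)$, evaluated at $s=T-1$. We have $\av{f\theta\tilde A}=\av{\theta^2\tilde B}=m$. By Lemma 3, the part of $\theta\tilde A$ orthogonal to $f$ is $O(\beta_*^2)$. \done

\paragraph*{Phase diagram.}
We can now state the result. Time is counted in arithmetic operations and random draws, and the algorithm is given the parameters of the model.

\stmt{Theorem}{For every skewed block model there are $C,\delta,\epsilon_0,Q_0>0$ and a randomized algorithm with the following property. Let $c$ and $\epsilon$, which may depend on $N$, satisfy
\[
N^{-\delta}\le\epsilon\le\epsilon_0,\qquad 1-\epsilon\le c\lambda^2\le1 .
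\]
In time $\exp(C\epsilon^3N)$ the algorithm outputs $\sigma\in\{\pm1\}^N$ whose first profile $g$ w.h.p.\ satisfies $\|g-\av g\|\ge Q_0$. It also distinguishes the block model from the Erd\H os--R\'enyi graph $G(N,c/N)$, with both error probabilities tending to zero.}

\prf Run the cavity iteration on every vector in the list of Lemma 2. Turn each output $\hat y$ into a candidate $\sigma$ by drawing independent signs, where $\E\sigma_i$ is $\beta_*\hat y_i$ truncated to $[-1,1]$. Lemma 4 applies to the first good vector in the list. Truncation changes a number $x$ by at most $x^2$. So w.h.p.\ the corresponding candidate has first profile
\[
g=m\beta_*\,[f+O(\beta_*)] .
\]
For any candidate put $I=\mathrm{sgn}(\lambda)\,(\av{gPg}-\av g^2)$. When $\beta_*$ is small, the candidate above has $I\ge4I_0$, where $I_0=|\lambda|\beta_*^4/32$.

We use $G_3$ to choose among the candidates. Let $E_{ij}$ be the number of its edges between $i$ and $j$, and give $\sigma$ the score
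\[
\frac{2\,\mathrm{sgn}(\lambda)}{c_2N}\sum_{i<j}\Big(E_{ij}-\frac{c_2}N\Big)\sigma_i\sigma_j\,.
\]
Given the labels, $G_3$ is independent of all candidates. The score has mean $I+o(1)$, uniformly in $\sigma$. By Bernstein's inequality, it deviates from its mean by more than $I_0$ with probability at most $2\exp(-I_0^2\epsilon N/C)$. There are at most $2N\exp(CD^3\epsilon^3N)$ candidates. So for small $\epsilon_0$, w.h.p.\ no such deviation occurs.

Output the candidate of highest score. Its score exceeds $2I_0$, and it has $I\ge I_0$. Since $|I|\le\|g-\av g\|^2$, we may take $Q_0=\sqrt{I_0}$. In the Erd\H os--R\'enyi graph every score has mean zero, so w.h.p.\ none exceeds $I_0$. Comparing the best score with $2I_0$ gives the test.

The total time is $N^{O(\ell+T)}\exp(CD^3\epsilon^3N)$. Since $\ell+T\le5N^{2\delta}$, the first factor is absorbed when $\delta<1/5$. \done

For planted partitions and colorings with $q\ge5$, the theorem gives a positive overlap in the sense of~\cite{DKMZ}. There are labels $a,a'$ with $g(a)-g(a')\ge Q_0$. Naming the two sides of $\sigma$ after $a$ and $a'$ classifies a fraction at least $1/q+Q_0/(2q)-o(1)$ of the nodes correctly, and the overlap is maximized over namings. This proves~\eqref{time}. Taking $c\lambda^2=1$ and $\epsilon=N^{-\delta}$ gives the subexponential algorithm at the threshold. For assortative groups the condition $q\ge5$ cannot be weakened, by~\cite{MNS1,MSS,OAI}.

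\paragraph*{Conclusion.}
In skewed sparse block models, the exponential cost of detection does not jump at the Kesten--Stigum threshold. It is zero at the threshold, with a polynomial saving in the exponent, and it grows at most as the cube of the distance below it. Throughout this range the algorithm finds a partition whose correlation with the groups stays bounded away from zero.

We have not proved a matching lower bound, and we have not optimized $\delta$ or $Q_0$. Integrating the drift $\chi\beta^2-\epsilon\beta$ between its two zeros suggests a free-energy barrier of order $\epsilon^3N$, so we expect the cubic law to be sharp, but this is only a heuristic. It also remains open whether polynomial time suffices exactly at the threshold in sparse networks.

\end{document}
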